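# Smoothing the Empirical Distribution Function of Lifetime Data Without Ever Increasing Its Risk

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hanebeck and Klar showed that, for a twice continuously differentiable distribution function on the half-line, a well-tuned Szasz estimator asymptotically saves order $n^{2/3}$ observations over the empirical distribution function (EDF) in weighted mean integrated squared error. We construct an estimator without tuning parameters whose error is strictly below that of the EDF for every sample size, every continuous distribution and every nonincreasing weight. Under their assumption, it saves more than any multiple of $n^{2/3}$ observations. If the density is positive and $\beta$-smooth on some interval, $\beta>1/2$, it saves at least order $n^{2\beta/(2\beta+1)}$. Two variants have the same savings. For the unweighted error, one is exactly minimax, and the other is analytic and dominates the EDF for all sample sizes above an absolute constant. The construction is explicit, but its constants are far too large for practical use.

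*Keywords.* Distribution function estimation, Nonparametric, Deficiency, Dominance, Minimaxity, Szasz-Mirakyan operator

## 1 Introduction

Lifetimes and losses are usually modelled by continuous distributions on $[0,\infty)$, but little else about their regularity is known in advance. Smoothing improves the estimation of a regular distribution function and can damage that of an irregular one. We ask whether the improvement can be had without the damage.

Let $X_1,\dots,X_n$ be i.i.d. with a continuous distribution function $F$, $F(0)=0$, and let $F_n$ be their EDF. A *weight* is a nonincreasing function $w:[0,\infty)\to[0,1]$. For an estimator $G$, put
$$
\operatorname{ISE}_w[G]=\int_0^\infty (G-F)^2\,w\,dF,\qquad \operatorname{MISE}_w[G]=\mathbb E\operatorname{ISE}_w[G].
$$
Then $\operatorname{MISE}_w[F_n]=C_w/n$, where $C_w=\int F(1-F)w\,dF\le 1/6$. The *deficiency* of the EDF,
$$
D_w[G]=\min\{k:\operatorname{MISE}_w[F_k]\le \operatorname{MISE}_w[G]\}-n,
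$$
counts the observations that $G$ saves.

The Szasz-Mirakyan operator is
$$
S_m(H;x)=\sum_{k\ge0}H(k/m)\,e^{-mx}\frac{(mx)^k}{k!}.
$$
Hanebeck and Klar (2021) studied the Szasz estimator $\hat F^S_{m,n}=S_m(F_n;\cdot)$ under the following condition.

**Assumption 1.** $F$ has a density $f$, and $f$ and $f'$ are bounded and continuous on $[0,\infty)$.

For $w(x)=e^{-ax}$, $a>0$, and $m,n\to\infty$, their Theorem 7 gives
$$
\operatorname{MISE}_w[\hat F^S_{m,n}]=\frac{C_w}{n}-\frac{C_2+o(1)}{n\sqrt m}+\frac{C_3+o(1)}{m^2},\tag{1}
$$
with positive constants $C_2,C_3$ depending on $F$ and $a$. Their Theorem 8 concludes that the deficiency has order $n^{2/3}$ for the best $m$. This $m$ depends on $F$, and so does the sample size from which the gain is positive.

Results of this kind go back to Reiss (1981) and Falk (1983) for kernel estimators and to Leblanc (2012) for Bernstein estimators. Ouimet (2021) supplied the correct variance constant for the Szasz estimator. Lafaye de Micheaux and Ouimet (2021) treated asymmetric kernels, and Lyu, Ouimet and Feng (2026) extended the $n^{2/3}$ deficiency to several dimensions. For densities of smoothness $\beta$, the order $n^{2\beta/(2\beta+1)}$ appears in the second-order minimax theory of Golubev and Levit (1996) and, for infinite-order kernels, in Berg and Politis (2009). All these comparisons are asymptotic and require smoothness. The continuous estimator of Read (1972) likewise improves on the EDF for a given $F$ and sufficiently large $n$.

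Decision theory offers comparisons that hold for all $n$ and all continuous $F$. For $w=1$, the best invariant estimator $(nF_n+1)/(n+2)$ of Aggarwal (1955) has constant risk $1/(6(n+2))$. Yu (1992) proved that this is the minimax risk, and Brown (1988) found an estimator that dominates it. The deficiencies achieved by these two estimators are bounded.

We show that a single estimator can have both kinds of property. It dominates the EDF for all $n$, all continuous $F$ and all weights at once (Theorem 2). It also attains the deficiency order $n^{2\beta/(2\beta+1)}$ without knowing $\beta$ (Theorem 4), and it eventually beats the optimally tuned Szasz estimator throughout Assumption 1 (Corollary 1). The exponents are the classical ones. The new point is that they are compatible with exact dominance, and even with exact minimaxity (Theorem 3). We know of no earlier estimator shown to dominate the EDF over all continuous distributions while achieving unbounded deficiency.

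Two ideas in the construction come from other settings. Leaving a default estimate only when a lower confidence bound for the realized gain is positive is the principle of Trippe, Deshpande and Broderick (2021). Risking only what has already been earned is familiar from conservative bandits (Wu, Shariff, Lattimore and Szepesvári, 2016).

Section 2 defines the estimators, and Section 3 states their risk properties. Section 4 compares them with earlier estimators, and Section 5 concludes. The longer proofs are in the Appendix. We write $\|\cdot\|$ for the supremum norm and set
$$
\ell=2+\lceil\log n\rceil,\qquad Q=\ell^{30}.
$$

## 2 The Certified Distribution Function Estimator

We replace $F_n$ by polynomials on short cells. This is done only where the sample certifies a gain, and only to an extent covered by the gains certified further to the left.

Let $L_0,L_1,\dots$ be the orthonormal Legendre polynomials on $[0,1]$, and let $\Lambda_r(u)=\int_0^uL_r$. For a right-continuous function $\Psi$ of bounded variation on $[0,1]$ with $\Psi(0)=0$, define
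$$
\Pi_d\Psi=\sum_{r=0}^d\Big(\int L_r\,d\Psi\Big)\Lambda_r.
$$
We also need the constants
$$
v_d=\frac18\Big(\frac1{2d+1}+\frac1{2d+3}\Big).
$$

**Candidates.** Divide $(0,n]$ into the *windows* $W_j=((j-1)\ell^{-2},j\ell^{-2}]$, $1\le j\le n\ell^2$. A *candidate* for a window is a pair of integers $(N,d)$ with $1\le N\le n$ and $2\le d\le\ell$. It splits the window into $N$ cells $C=(x_C,x_C+h]$ of length $h=1/(N\ell^2)$.

Let $k_C$ be the number of observations in $C$. A candidate with an empty cell is rejected. Otherwise, let $\Phi_C^*$ be the EDF of the values $(X_i-x_C)/h$ with $X_i\in C$, and put
$$
\rho_C=\sqrt{k_C}\,(\Phi_C^*-\Pi_d\Phi_C^*),\qquad k=\min_Ck_C,\qquad \eta=\frac1Q\sqrt{\frac kn},
$$
$$
K=\sum_Ck_C^2,\qquad \omega_C=k_C^2/K.
$$
The candidate is *accepted* if the following three conditions hold.

- (i) At least four observations lie on each side of the window, $k\ge Q\sqrt n$, $\max_Ck_C\le2k$, and $N\ge Q\sqrt{n/k}$.
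- (ii) Every cell satisfies $\|(\Pi_d\Phi_C^*)'-1\|\le\eta$ and $\|\rho_C\|\le\ell^4$.
- (iii) $\sum_C\omega_C\int_0^1\rho_C^2\,du\le\frac32v_d$.

Its *score* is $\gamma=v_dK/n^3$. Its *correction* $g$ vanishes outside the window and is given on each cell by
$$
g(x_C+hu)=\sqrt{k_C}\,\rho_C(u)/n.
$$

**Budget.** In each window $W_j$, choose the accepted candidate with the largest score, breaking ties lexicographically. Call its score $\gamma_j$ and its correction $g_j$. Starting from $A_0=n^{-10}$, define
$$
\lambda_j=\min\Big(1,\frac{A_{j-1}}{12\gamma_j}\Big),\qquad A_j=A_{j-1}+\lambda_j\gamma_j.\tag{2}
$$
In a window without an accepted candidate, set $\gamma_j=\lambda_j=0$ and $g_j=0$. Let
$$
\tilde F_n=F_n-\sum_j\lambda_jg_j.
$$

**The estimators.** The *certified estimator* and its *minimax variant* are
$$
\hat F_n(x)=\Big(1-\frac1{2n(1+x)}\Big)\tilde F_n(x),
$$
$$
\hat F^M_n(x)=\frac{n\tilde F_n(x)+1}{n+2}+\frac1{2(n+1)(n+2)}\sum_{i=1}^n\Big(\frac1{1+X_i}-\frac1{1+x}\Big).
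$$
The last term is an average of the corrections of Brown (1988).

For $n\ge2$ we also define an *analytic variant*. Let $H$ equal $0$ on $[0,\min X_i)$, $1$ on $[\max X_i,\infty)$, and $\hat F_n^M$ in between. Let $\delta$ be half the smallest distance between two observations. Let $\hat m$ be the least $m$ for which $|S_m(H;x)-H(x)|$ is at most $4/n$ for all $x$, and at most $n^{-3}$ for all $x$ at distance at least $\delta$ from the sample. We set
$$
\hat F^A_n=S_{\hat m}(H;\cdot).
$$

### 2.1 Basic Properties of the Estimators

**Theorem 1.** *The following statements hold almost surely.*

*(a) $\hat F_n$ is a distribution function with $\hat F_n(0)=0$, and $\hat F_n^M$ is nondecreasing with values in $(0,1)$.*

*(b) $\hat m$ is finite, $\hat F^A_n$ is an analytic distribution function on $[0,\infty)$ with $\hat F^A_n(0)=0$, and $\|\hat F^A_n-\hat F^M_n\|\le6/n$.*

*(c) Each of the three estimators is within $2\ell^{-11}n^{-1/2}+10/n$ of $F_n$ in supremum norm.*

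*Proof.* On a cell of an accepted candidate,
$$
(F_n-g)(x_C+hu)=F_n(x_C)+\frac{k_C}n\,\Pi_d\Phi_C^*(u).
$$
This is continuous, increasing by (ii), and equal to $F_n$ at both ends of the cell. Since $0\le\lambda_j\le1$, $\tilde F_n$ is a distribution function. Its jumps lie at the observations and are at most $1/n$. The last term of $\hat F_n^M$ is increasing and smaller than $1/(2(n+2))$ in absolute value. This gives (a).

By (i), $\tilde F_n=F_n$ outside $[\min X_i,\max X_i)$. Hence $\|H-\hat F^M_n\|\le2/n$, and $H$ is a continuous monotone bounded function plus jumps of size at most $3/n$ at the observations. The operators $S_m$ approximate a continuous function with a finite limit at infinity uniformly (Szász, 1950; see Hanebeck and Klar, 2021, Theorem 1). By the law of large numbers and monotonicity, they approximate a unit step uniformly outside any neighbourhood of its jump, with error at most one inside. The open $\delta$-neighbourhoods of the observations are disjoint, so $\hat m<\infty$. The rest of (b) follows from the series for $S_m$ and the stochastic monotonicity of the Poisson family.

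Finally, (i) gives $k_C\le2n/N\le2n/Q$. With (ii), this yields
$$
\|g\|\le2\ell^{-11}n^{-1/2}\tag{3}
$$
for every accepted candidate, which implies (c). ∎

By (c), all three estimators are uniformly strongly consistent and have the same normal limit as the EDF, for every continuous $F$.

## 3 Finite-Sample and Asymptotic Properties

### 3.1 Dominance for Every Sample Size

Our first main result needs no assumption beyond continuity.

**Theorem 2.** *For every $n\ge1$, every continuous $F$ and every weight $w$ with $\int w\,dF>0$,*
$$
\operatorname{MISE}_w[\hat F_n]<\operatorname{MISE}_w[F_n].
$$

The estimator does not depend on $w$. The theorem therefore covers all the weights $e^{-ax}$, $a\ge0$, and all finite time horizons $w=\mathbb I_{[0,T]}$ simultaneously.

### 3.2 Minimaxity and the Analytic Variant

**Theorem 3.** *Let $w=1$.*

*(a) For every $n\ge1$ and every continuous $F$,*
$$
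\operatorname{MISE}_1[\hat F^M_n]<\frac1{6(n+2)}.
$$
*In particular, $\hat F_n^M$ is minimax over the continuous distributions.*

*(b) Uniformly over continuous $F$,*
$$
\operatorname{MISE}_1[\hat F^A_n]\le\frac1{6(n+2)}+O(n^{-5/2}\log n).
$$
*Hence there is an absolute constant $n_1$ such that $\operatorname{MISE}_1[\hat F^A_n]<\operatorname{MISE}_1[F_n]$ for all $n\ge n_1$ and all continuous $F$.*

### 3.3 Asymptotic Deficiency of the Empirical Distribution Function

We write $f\in C^\beta(I)$ if $f$ has $\lfloor\beta\rfloor$ continuous derivatives on $I$ and, for noninteger $\beta$, the last of them is Hölder continuous with exponent $\beta-\lfloor\beta\rfloor$. Our second main result shows that the guarantees above leave room for a large gain.

**Theorem 4.** *Let $F$ be continuous, let $w$ be a weight, and let $\beta>1/2$. Suppose that on some interval $I=[x_0,x_1]$ with $x_0<x_1$ and $w(x_1)>0$, $F$ has a positive derivative $f\in C^\beta(I)$. Let $G$ be any of $\hat F_n$, $\hat F^M_n$, $\hat F^A_n$. Then there is $c>0$ such that, for all large $n$,*
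$$
\mathbb P\Big(\operatorname{ISE}_w[F_n]-\operatorname{ISE}_w[G]\ge c\,n^{-\frac{2\beta+2}{2\beta+1}}\Big)\ge1-n^{-100}
\qquad\text{and}\qquad
D_w[G]\ge c\,n^{\frac{2\beta}{2\beta+1}}.
$$
*If $\beta$ is an integer, this holds for every $c>0$.*

Theorems 2–4 are proved in the Appendix.

**Corollary 1.** *Under Assumption 1, with $w(x)=e^{-ax}$, $a\ge0$, and $G$ as above,*
$$
n^{-2/3}D_w[G]\to\infty.
$$
*If $a>0$, then for every deterministic sequence $m\to\infty$ we have $\operatorname{MISE}_w[G]<\operatorname{MISE}_w[\hat F^S_{m,n}]$ for all large $n$.*

*Proof.* The density is positive on some interval, so Theorem 4 applies with $\beta=1$. The gain of $G$ in MISE therefore exceeds every multiple of $n^{-4/3}$. By (1), the gain of the Szasz estimator is eventually at most $2C_2/(n\sqrt m)-C_3/(2m^2)$. The maximum of this expression over $m$ is $O(n^{-4/3})$. ∎

For Weibull, gamma and lognormal distributions and their finite mixtures, Theorem 4 gives a deficiency of at least $n^{1-o(1)}$. This includes the shape parameters for which Assumption 1 fails.

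## 4 Theoretical Comparison

Table 1 collects the two kinds of guarantee.

| Estimator | Dominates the EDF over all continuous $F$ | Deficiency for smooth $F$ |
|---|---|---|
| Aggarwal, Brown | all $n$, $w=1$; minimax | bounded |
| Szasz, deterministic $m$ | no | order $n^{2/3}$ |
| High-order kernel, deterministic bandwidth | no | order $n^{2\beta/(2\beta+1)}$ |
| $\hat F_n$ | all $n$, all weights | at least order $n^{2\beta/(2\beta+1)}$ |
| $\hat F^M_n$ | all $n$, $w=1$; minimax | at least order $n^{2\beta/(2\beta+1)}$ |
| $\hat F^A_n$ | all $n\ge n_1$, $w=1$ | at least order $n^{2\beta/(2\beta+1)}$ |

*Table 1: Dominance and deficiency.*

The two negative entries refer to $w=1$ and $n\ge3$. A Szasz estimator, or a kernel estimator with a bounded kernel, has a deterministic Lipschitz constant. It is therefore nearly constant on the support of a very concentrated $F$. Its worst-case risk is thus at least $1/12$, which exceeds $1/(6n)$.

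Theorem 4 also says that our estimators beat the EDF on all but a vanishing fraction of samples. For kernel estimators, Shirahata and Chu (1992) observed that a gain in MISE need not carry over to the ISE. The Szasz estimator has the same weakness.

**Theorem 5.** *Under Assumption 1, let $w(x)=e^{-ax}$ with $a>0$, and let $mn^{-2/3}$ converge to a positive constant. Then*
$$
\mathbb P\big(\operatorname{ISE}_w[\hat F^S_{m,n}]<\operatorname{ISE}_w[F_n]\big)\to\tfrac12.
$$

The proof is in the Appendix.

### 4.1 Some Observations

Theorem 2 has no pointwise analogue. Fix $x>0$ and the conditional laws on both sides of $x$, and let only $F(x)$ vary. Then the binomial count $nF_n(x)$ is sufficient, and the binomial proportion is admissible under squared error. Hence no estimator dominates $F_n(x)$ at $x$. Our results concern the global deficiency in Hanebeck and Klar (2021), and we make no claim about their local one.

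The thresholds were chosen for short proofs. No candidate can be accepted unless $n\ge Q^2$, an astronomically large size. Below it, the improvement on the EDF comes only from the adjustments of order $1/n$, so we report no simulation. The substance of Theorems 2 and 3 is that, once smoothing is active, no continuous distribution can turn it into a loss in risk. This includes singular distributions and distributions chosen depending on $n$.

We do not claim the sharp constants of Golubev and Levit (1996), nor the deficiency $n/\log n$ that Berg and Politis (2009) obtain for exponentially decaying characteristic functions. Of our three estimators, only $\hat F^A_n$ is free of jumps.

## 5 Conclusions

The advantage of smoothing over the EDF has usually been established for smooth distributions and large samples, at the price of a loss elsewhere. For integrated squared error this price can be avoided. One estimator dominates the EDF for all continuous lifetime distributions, sample sizes and nonincreasing weights, and it still achieves a deficiency of larger order than the Szasz estimator. Versions with practical constants, and the range $\beta\le1/2$, are left open.

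## Appendix

### Two Inequalities

We use the following results.

- *DKW inequality* (Massart, 1990). The EDF $\Phi^*$ of $k$ independent observations from $\Phi$ satisfies $\mathbb P(\sqrt k\|\Phi^*-\Phi\|>x)\le2e^{-2x^2}$.
- *Hoeffding's inequality* (Hoeffding, 1963). For independent $Y_i$ with values in intervals of lengths $r_i$, each tail of $\sum(Y_i-\mathbb EY_i)$ beyond $x>0$ has probability at most $\exp(-2x^2/\sum r_i^2)$.

If $n<Q^2$, condition (i) cannot hold and $\tilde F_n=F_n$. **In Lemmas 1–3 we assume $n\ge Q^2$.** Then $\ell\ge60\log\ell$. Together with $\ell\ge2$, this forces first $\ell>41$ and then $\ell>200$. We use this to absorb numerical constants into powers of $\ell$.

### Properties of $\Pi_d$

Fix $2\le d\le\ell$, write $\Pi=\Pi_d$, and define
$$
\psi(t,u)=\mathbb I(t\le u)-\sum_{r=0}^dL_r(t)\Lambda_r(u),\qquad \sigma(u)=u-\sum_{r=0}^d\Lambda_r(u)^2.
$$
Thus $\Psi-\Pi\Psi=\int\psi(t,\cdot)\,d\Psi(t)$.

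**Lemma 1.**

*(a) $\Psi-\Pi\Psi$ vanishes at $0$ and $1$, and $\int_0^1u^i(\Psi-\Pi\Psi)\,du=0$ for $i=0,1$.*

*(b) If $z(0)=z(1)=0$, then $\|z-\Pi z\|\le2\ell^2\|z\|$ and $\|(\Pi z)'\|\le6\ell^3\|z\|$.*

*(c) $|\psi|\le d+1\le2\ell$, and the total variation of $\psi$ in either variable is at most $2\ell^2$.*

*(d) $\|\sigma'\|\le3\ell$ and $\int_0^1\sigma\,du=v_d\ge1/(9\ell)$.*

*(e) Let $U$ have a continuous distribution function $\Phi$ on $[0,1]$, and let $\epsilon=\sup_u|\Phi(u)-u|$. Then $\operatorname{Var}\psi(U,u)$ and $\operatorname{Cov}(\mathbb I(U\le u),\psi(U,u))$ both differ from $\sigma(u)$ by at most $\ell^4\epsilon$.*

*Proof.* We use the classical facts $\|L_r\|=\sqrt{2r+1}$ and
$$
\Lambda_r=\frac1{2\sqrt{2r+1}}\Big(\frac{L_{r+1}}{\sqrt{2r+3}}-\frac{L_{r-1}}{\sqrt{2r-1}}\Big),\qquad r\ge1.
$$
They give $\|\Lambda_r\|\le(2r+1)^{-1/2}$ and, for $r\ge1$, $\int\Lambda_r^2=1/(2(2r-1)(2r+3))$.

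For (a), note that $\Lambda_0(1)=1$ and $\Lambda_r(1)=0$ for $r\ge1$. The measure $d(\Psi-\Pi\Psi)$ annihilates polynomials of degree at most $d$, so integration by parts gives the two identities.

The polynomial $L_r$ has at most $r$ monotone pieces, so its total variation is at most $2r\sqrt{2r+1}$. The total variation of $\Lambda_r$ is at most one. In particular, $|\int L_r\,dz|\le2r\sqrt{2r+1}\,\|z\|$ in (b). Summing these bounds over $r\le d$ proves (b) and (c).

For (d), we have $|\sigma'|\le1+2(d+1)$. The sum in
$$
\int\sigma\,du=\frac16-\sum_{r=1}^d\frac1{2(2r-1)(2r+3)}
$$
telescopes and leaves $v_d\ge1/(8(d+1))$.

For (e), note that $\psi(\cdot,u)$ is the residual of the $L^2[0,1]$ projection of $\mathbb I(\cdot\le u)$ onto the polynomials of degree at most $d$. Hence
$$
\int\psi\,dt=0,\qquad \int\psi^2\,dt=\int\mathbb I(t\le u)\psi\,dt=\sigma(u).
$$
Replacing $dt$ by $d\Phi(t)$ changes an integral by at most $\epsilon$ times the total variation of the integrand. By (c), the error is at most $12\ell^3\epsilon$ for the variance and $6\ell^2\epsilon$ for the covariance. ∎

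### Validity of the Certificate

For a candidate with correction $g$, put
$$
\Gamma=2g(F_n-F)-g^2-12|g|/n.
$$
The first two terms are the pointwise gain of $F_n-g$ over $F_n$. The last term is a reserve for the adjustments of order $1/n$.

**Lemma 2.** *For every continuous $F$ there is an event $\Omega_n$ of probability at least $1-n^{-200}$ with the following properties. On $\Omega_n$ we have $\|F_n-F\|\le\ell/\sqrt n$, and every accepted candidate in every window $W$ satisfies*
$$
\int_W\Gamma\,dF\ge\frac\gamma3,\qquad \int_{W\cap[0,T]}\Gamma\,dF\ge-2\gamma\quad\text{for all }T.
$$

*Proof.* Fix a window and a candidate. For each observation, condition on the cell that contains it, or on the side of the window on which it lies. This determines whether (i) holds, and we may assume that it does. Then
$$
k_C^{-1/2}\le\eta\le1/Q,\qquad \sum_C\omega_C^2\le4/N\le4/Q.
$$
The cells are conditionally independent. Let $p_C$ be the $F$-mass of $C$. The rescaled observations in $C$ are i.i.d. with the continuous distribution function $\Phi(u)=(F(x_C+hu)-F(x_C))/p_C$. Dropping the index $C$ where possible, write
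$$
z=\sqrt{k_C}(\Phi^*-\Phi),\qquad \zeta=z-\Pi z,\qquad b=\sqrt{k_C}(\Phi-\Pi\Phi),
$$
so that $\rho=b+\zeta$. Probabilities and expectations in Steps 1–3 are conditional.

*Step 1: consequences of acceptance.* Discard the event that $\|z\|>\ell$ in some cell. Its probability is at most $2Ne^{-2\ell^2}$. Outside it, Lemma 1(b) gives
$$
\|\zeta\|\le2\ell^3,\qquad \|(\Pi\Phi^*)'-(\Pi\Phi)'\|\le6\ell^4k_C^{-1/2}.\tag{4}
$$
Condition (ii) then implies
$$
\|b\|\le2\ell^4,\qquad \|(\Pi\Phi)'-1\|\le\ell^5\eta.\tag{5}
$$
Given the conditioning, (5) is not random. If it fails in some cell, the candidate is rejected outside the discarded event. We may therefore assume (5) in every cell.

The function $b$ is continuous, has bounded variation and vanishes at $0$ and $1$. Moreover,
$$
d\Phi=du+((\Pi\Phi)'-1)\,du+k_C^{-1/2}\,db.\tag{6}
$$
In particular, $\epsilon=\sup|\Phi(u)-u|\le2\ell^5\eta$. Also $\|\rho\|\le3\ell^4$ whenever $\|z\|\le\ell$.

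*Step 2: near orthogonality under $d\Phi$.* Let $i\in\{0,1\}$ and insert (6) into $\int u^i\rho\,d\Phi$. The first part vanishes by Lemma 1(a), and the second is at most $3\ell^9\eta$ in absolute value.

For the third part, $\int b\,db=0$ and $|\int ub\,db|=\frac12\int b^2du\le2\ell^8$. Furthermore,
$$
\int u^i\zeta\,db=\int\varphi\,dz,\qquad \varphi(t)=\int u^i\psi(t,u)\,db(u).
$$
Integration by parts and Lemma 1(c) give $\|\varphi\|\le4\ell^2\|b\|\le\ell^7$. By Hoeffding's inequality, $|\int\varphi\,dz|\le2\ell^8$ except with probability $2e^{-2\ell^2}$. Discard these events for both $i$ and all cells. Then $|\int u^i\rho\,d\Phi|\le4\ell^9\eta$. Since $\epsilon\|\rho\|\le6\ell^9\eta$, we obtain
$$
\Big|\int\rho\,d\Phi\Big|\le\ell^{10}\eta,\qquad \Big|\int\Phi\rho\,d\Phi\Big|\le\ell^{10}\eta.\tag{7}
$$

*Step 3: the quadratic terms.* Put
$$
Y_C=2\int z\rho\,d\Phi-\int\rho^2\,d\Phi+\int\rho^2\,du.
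$$
Here $\mathbb E[z(u)\rho(u)]$ and $\mathbb E\rho(u)^2-b(u)^2$ are the covariance and the variance in Lemma 1(e). Since $\int b^2\,db=0$, (5) and (6) give $|\int b^2(d\Phi-du)|\le4\ell^{13}\eta$. By Lemma 1(d) and (e),
$$
|\mathbb EY_C-2v_d|\le(4\ell^4+3\ell)\epsilon+4\ell^{13}\eta\le\ell^{14}\eta\le\ell^{-16}.
$$

Let $Y_C'=Y_C\,\mathbb I(\|z\|\le\ell)$. Then $|Y_C'|\le6\ell^5+9\ell^8\le\ell^9$. The bounds $\|z\|\le\sqrt n$ and $\|\rho\|\le2\ell\sqrt n$ always hold, so $|Y_C|\le8\ell^2n$. The truncation thus changes the mean by at most $16\ell^2ne^{-2\ell^2}$, and $\mathbb EY_C'\ge2v_d-\ell^{-3}$.

For each of the $N$ initial segments $\mathcal I$ of cells, Hoeffding's inequality gives
$$
\mathbb P\Big(\sum_{C\in\mathcal I}\omega_C(Y_C'-\mathbb EY_C')<-\ell^{-3}\Big)\le\exp\Big(-\frac{Q}{8\ell^{24}}\Big)\le e^{-2\ell^2}.
$$
After discarding these events as well, we have
$$
\sum_{C\in\mathcal I}\omega_CY_C\ge2v_d\sum_{C\in\mathcal I}\omega_C-2\ell^{-3}\quad\text{for all }\mathcal I.\tag{8}
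$$

*Step 4: the event $\Omega_n$.* For one candidate, the discarded events have total probability at most $7ne^{-2\ell^2}$, conditionally and hence unconditionally. There are at most $n^2\ell^3$ pairs of a window and a candidate. Discard also the event $\|F_n-F\|>\ell/\sqrt n$, and let $\Omega_n$ be what remains. Then
$$
\mathbb P(\Omega_n^c)\le9n^3\ell^3e^{-2\ell^2}\le e^{-\ell^2}\le n^{-200}.
$$

*Step 5: the realized gain.* Work on $\Omega_n$ with an accepted candidate. On a cell,
$$
(F_n-F)(x_C+hu)=e_0+e_1\Phi(u)+\frac{\sqrt{k_C}}nz(u),
$$
where $e_0=(F_n-F)(x_C)$ and $e_1=k_C/n-p_C$. We have $|e_0|+|e_1|\le3\ell/\sqrt n$ and $|np_C/k_C-1|\le2\ell/Q$. Substitution gives
$$
\int_C\Gamma\,dF=\frac{p_Ck_C}{n^2}\Big[Y_C-\int\rho^2du+R_C\Big],
$$
$$
R_C=\frac{2n}{\sqrt{k_C}}\int(e_0+e_1\Phi)\rho\,d\Phi-\frac{12}{\sqrt{k_C}}\int|\rho|\,d\Phi.
$$
By (7) and the definition of $\eta$, $|R_C|\le(6\ell^{11}+12\ell^4)/Q$. The square bracket is at most $2\ell^9$ in absolute value. Replacing $p_C$ by $k_C/n$ therefore yields
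$$
\int_C\Gamma\,dF\ge\frac{k_C^2}{n^3}\Big[Y_C-\int\rho^2du-\ell^{-3}\Big].
$$
Summing, and using (8) and (iii), we get
$$
\sum_{C\in\mathcal I}\int_C\Gamma\,dF\ge\frac K{n^3}\Big[2v_d\sum_{C\in\mathcal I}\omega_C-\frac32v_d-3\ell^{-3}\Big].\tag{9}
$$

It remains to control a cell that is cut by $T$. By (3), $|\Gamma|\le3\ell|g|/\sqrt n$. Also $|g|\le\ell^4\sqrt{k_C}/n$ on $C$, and $p_C\le2k_C/n$. Condition (i) gives $K/n^3\ge Nk^2/n^3\ge Qk^{3/2}n^{-5/2}$. Hence
$$
\int_C|\Gamma|\,dF\le18\ell^5k^{3/2}n^{-5/2}\le\ell^{-3}K/n^3.\tag{10}
$$
Since $4\ell^{-3}\le v_d/6$ and $\gamma=v_dK/n^3$, both claims follow from (9) and (10). ∎

Both $\hat F_n$ and $\hat F_n^M$ have the form $G=\alpha+\kappa\tilde F_n$, with functions satisfying $|\alpha|\le2/n$ and $1-2/n\le\kappa\le1$. We call $B=\alpha+\kappa F_n$ the *base* of $G$ and define
$$
\Delta(T)=\int_0^T\big[(B-F)^2-(G-F)^2\big]dF,\qquad 0\le T\le\infty.
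$$
Note that $\Delta(T)=\Delta(n)$ for $T\ge n$. Let $E_T$ be the event that some window with an accepted candidate meets $[0,T]$.

**Lemma 3.** *On $\Omega_n$, we have $\Delta(T)\ge A_{j-1}/6-A_0/3$ for $T\in W_j$. Moreover, for all $T$,*
$$
\mathbb E\Delta(T)\ge-2n^{-10}\sqrt{\mathbb P(E_T)}.
$$

*Proof.* We have $|\kappa(B-F)-(F_n-F)|\le6/n$. On $W_i$, the integrand of $\Delta$ is therefore
$$
2\kappa\lambda_ig_i(B-F)-\kappa^2\lambda_i^2g_i^2\ge\lambda_i\Gamma_i,
$$
where $\Gamma_i$ belongs to $g_i$. By Lemma 2 and (2),
$$
\Delta(T)\ge\frac13\sum_{i<j}\lambda_i\gamma_i-2\lambda_j\gamma_j\ge\frac{A_{j-1}-A_0}3-\frac{A_{j-1}}6.
$$
This is the first claim. Next, $\Delta(T)=0$ outside $E_T$, $\Delta(T)\ge-A_0$ on $\Omega_n$, and $\Delta(T)\ge-1$ always. The second claim follows from $\mathbb P(E_T\cap\Omega_n^c)\le n^{-100}\sqrt{\mathbb P(E_T)}$. ∎

### Proofs

For a weight $w$, let $T_y=\sup\{x:w(x)>y\}$, with $\sup\emptyset=0$. Since $F$ is continuous, every bounded measurable $\phi$ satisfies
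$$
\int\phi\,w\,dF=\int_0^1\int_0^{T_y}\phi\,dF\,dy.\tag{11}
$$

**Proof of Theorem 2.** By (11), it suffices to treat $w=\mathbb I_{[0,T]}$ with $T\le\infty$ and $F(T)>0$. The base is $B=(1-\nu)F_n$, where $\nu(x)=1/(2n(1+x))$. At a point with $F(x)=t$, its gain in mean squared error over $F_n$ is
$$
\nu(2-\nu)\frac{t(1-t)}n-\nu^2t^2\ge\frac{\nu}{2n}(3t-4t^2).
$$
Now $\int_0^s(3t-4t^2)\,dt\ge s^2/6$ for $0\le s\le1$, and $2n\nu(x)=\int_x^\infty(1+y)^{-2}dy$. By Fubini's theorem,
$$
\operatorname{MISE}_w[F_n]-\operatorname{MISE}_w[B]\ge\frac1{24n^2}\int_0^\infty\frac{F(y\wedge T)^2}{(1+y)^2}\,dy\ge\frac{F(n\wedge T)^2}{48n^3}.\tag{12}
$$
The middle expression is strictly positive. If $n<Q^2$, then $\hat F_n=B$ and we are done.

Otherwise, $E_T$ requires four observations in $[0,n\wedge T]$, so $\mathbb P(E_T)\le n^4F(n\wedge T)^4$. Lemma 3 gives
$$
\operatorname{MISE}_w[\hat F_n]-\operatorname{MISE}_w[B]\le2n^{-8}F(n\wedge T)^2.
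$$
This is at most half the gain in (12). ∎

**Proof of Theorem 3.** (a) We first recall the computation behind Brown's estimator. Let $B_0=(nF_n+1)/(n+2)$ and $\xi_\tau(x)=F_n(\tau)-\mathbb I(x\le\tau)$. With $p=F(\tau)$ and $t=F(x)$, for $F$-almost every $x$,
$$
\mathbb E[(B_0(x)-t)\xi_\tau(x)]=\frac{t\wedge p-tp+(1-2t)(p-\mathbb I(t\le p))}{n+2}.
$$
The integral over $t\in[0,1]$ equals $-p(1-p)/(2(n+2))$. Also $\int\mathbb E\xi_\tau^2\,dF=(n+1)p(1-p)/n$. For $\theta=n/(2(n+1)(n+2))$, it follows that
$$
\operatorname{MISE}_1[B_0+\theta\xi_\tau]=\frac1{6(n+2)}-\frac{n\,p(1-p)}{4(n+1)(n+2)^2}.
$$
The base $B$ of $\hat F_n^M$ is the average of these estimators against $(1+\tau)^{-2}d\tau$. Put $V=\int_0^nF(1-F)\,d\tau$. Jensen's inequality gives
$$
\frac1{6(n+2)}-\operatorname{MISE}_1[B]\ge\frac n{4(n+1)(n+2)^2}\int_0^\infty\frac{F(1-F)}{(1+\tau)^2}\,d\tau\ge\frac V{288n^4}.\tag{13}
$$
The middle expression is strictly positive, which settles the case $n<Q^2$.

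Let $n\ge Q^2$. The first and last cells of an accepted candidate are at least $1/n$ apart, and each contains at least two observations. So $E_\infty$ requires two disjoint pairs of indices $(i,j)$ with $X_i+1/n\le X_j\le n$. Since $\mathbb E(X_2\wedge n-X_1)_+=V$, Markov's inequality shows that a given pair has this property with probability at most $nV$. Thus $\mathbb P(E_\infty)\le n^6V^2$.

By Lemma 3, passing from $B$ to $\hat F^M_n$ costs at most $2n^{-7}V$, which is at most half the gain in (13). This proves the inequality. The minimax risk over continuous distributions is $1/(6(n+2))$ by Yu (1992), and the half-line problem is equivalent to that on the line by taking logarithms.

(b) Let $X_0\sim F$ be independent of the sample. Let $E$ be the event that $X_0$ lies outside the range of the sample or at distance less than $\delta$ from it. In the second case, $X_0$ belongs to every closest pair of $X_0,\dots,X_n$, and at most two points have that property. By exchangeability, $\mathbb P(E)\le4/(n+1)$. By construction, almost surely,
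$$
|\hat F^A_n(X_0)-\hat F^M_n(X_0)|\le n^{-3}+6n^{-1}\mathbb I_E.
$$
By Theorem 1(c) and the DKW inequality, both estimators are within $O(\ell/\sqrt n)$ of $F$, except with probability $2e^{-2\ell^2}$. Since $\operatorname{MISE}_1[G]=\mathbb E(G(X_0)-F(X_0))^2$, their risks differ by $O(\ell n^{-5/2})$, with an absolute constant. Now use (a) and
$$
\frac1{6n}-\frac1{6(n+2)}=\frac1{3n(n+2)}.\qquad∎
$$

**Proof of Theorem 4.** Let $f_0=\min_If$ and $d=\max(2,\lceil\beta\rceil)$. For a constant $s>0$, to be chosen below, take
$$
N=\big\lceil s^{-1}\ell^{-2}n^{1/(2\beta+1)}\big\rceil,\qquad\text{so that}\qquad h\sim s\,n^{-1/(2\beta+1)}.
$$
Because $\beta>1/2$, $h\sqrt n$ grows like a positive power of $n$. We show that, with high probability, $(N,d)$ is accepted in every window contained in the middle third of $I$. All estimates are uniform over these windows, and $n$ is large.

On $\Omega_n$, the counts satisfy $|k_C-np_C|\le2\ell\sqrt n$, and there are at least four observations on each side of the window. Condition as in Lemma 2 on a configuration with these two properties. Then $k\asymp nh$, $k\ge nhf_0/2$, and $\max k_C/k\to1$ by uniform continuity of $f$. Since $N=1/(h\ell^2)$, condition (i) holds. Also $\eta\asymp\sqrt h/Q$.

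In each cell, $\Phi'(u)=hf(x_C+hu)/p_C$, so $\epsilon=O(h^{\beta\wedge1})$. By Taylor's theorem there is a polynomial $P$ of degree at most $d$ with $\|\Phi'-P\|=O(h^\beta)$. For integer $\beta$ the error is $o(h^\beta)$. As $\psi(\cdot,u)$ is orthogonal to $P$,
$$
\|b\|\le(d+1)\sqrt{k_C}\,\|\Phi'-P\|\le c_1s^{\beta+1/2},
$$
where $c_1$ does not depend on $s$. Choose $s$ so small that $\|b\|^2\le v_d/4$. For integer $\beta$ we have $\|b\|\to0$, so every fixed $s$ is allowed.

If $\|z\|\le\ell$ in every cell, then (4) and Lemma 1(b) give $\|\rho\|\le\ell^4$ and
$$
\|(\Pi\Phi^*)'-1\|\le6\ell^3\epsilon+6\ell^4k^{-1/2}=o(\eta).
$$
The last step uses $\beta>1/2$ for both terms. Hence (ii) holds.

The variables $\mathbb I(\|z\|\le\ell)\int\rho^2du$ are independent over the cells and lie in $[0,\ell^8]$. By Lemma 1(d) and (e), their means are at most $\frac54v_d+o(1)$. Since $\sum\omega_C^2\le4/Q$, Hoeffding's inequality shows that their weighted sum exceeds $\frac32v_d$ with probability at most $e^{-2\ell^2}$. This gives (iii). By a union bound, with probability at least $1-n^{-100}$, the event $\Omega_n$ occurs and $(N,d)$ is accepted in all these windows. We work on this event.

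Each of these windows has
$$
\gamma_j\ge\frac{v_dNk^2}{n^3}\ge\frac{v_df_0^2h}{4n\ell^2},
$$
and there are at least $|I|\ell^2/3-2$ of them. Whenever $0<\lambda_j<1$, (2) multiplies the budget by $13/12$. The budget starts at $n^{-10}$ and stays below $1$, because $\sum\gamma_j\le1/n$. So this happens at most $125\log n$ times. Consequently, at least $|I|\ell^2/4$ of our windows have $\lambda_j=1$, and after them the budget is at least $v_df_0^2|I|h/(16n)$.

For $G=\hat F_n$ or $\hat F_n^M$, Lemma 3 now bounds $\Delta(T)$ from below for $T\ge x_1$, and it gives $\Delta(T)\ge-n^{-10}$ for all $T$. By (11),
$$
\operatorname{ISE}_w[B]-\operatorname{ISE}_w[G]\ge\frac{w(x_1)v_df_0^2|I|}{96}\,\frac hn-n^{-10}.
$$
We have $\|B-F_n\|\le4/n$ and $\|\hat F^A_n-\hat F^M_n\|\le6/n$. Replacing $B$ by $F_n$, or $\hat F^M_n$ by $\hat F^A_n$, thus changes the ISE by $O(\ell n^{-3/2})=o(h/n)$. This proves the first claim, with $c$ proportional to $s$.

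Taking expectations, the gain in MISE is at least $\frac c2n^{-(2\beta+2)/(2\beta+1)}$. The second claim follows from $C_w\le1/6$ and
$$
D_w[G]\ge\frac{C_w}{\operatorname{MISE}_w[G]}-n\ge\frac{n^2}{C_w}\big(\operatorname{MISE}_w[F_n]-\operatorname{MISE}_w[G]\big).\qquad∎
$$

**Proof of Theorem 5.** Let $d\mu=w\,dF$, and let $mZ_x$ be Poisson with mean $mx$. Write
$$
r=\hat F^S_{m,n}-F_n=\frac1n\sum_i\chi(X_i,\cdot),\qquad \chi(y,x)=\mathbb P(Z_x\ge y)-\mathbb I(y\le x),
$$
and put $\bar r=\mathbb Er$. Taylor's theorem gives $m|\bar r(x)|\le\|f'\|x/2$ and $m\bar r(x)\to xf'(x)/2$. Also $|\chi|\le1$ and
$$
\mathbb E|\chi(X_1,x)|\le\mathbb E|F(Z_x)-F(x)|\le\|f\|\sqrt{x/m}.
$$
The difference of the two ISEs is
$$
2\int\bar r(F_n-F)\,d\mu+2\int(r-\bar r)(F_n-F)\,d\mu+\int r^2\,d\mu.
$$
The last term has mean $O(n^{-4/3})$.

The middle integral has the form $n^{-2}\sum_{i,j}J(X_i,X_j)$, where $J$ is centred in each argument and
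$$
|J(y,y')|\le q(y):=\int|\chi(y,x)-\bar r(x)|\,d\mu(x).
$$
We have $\mathbb Eq(X_1)=O(m^{-1/2})$. Chebyshev's inequality gives $|\chi(y,x)|\le\min(1,x/(m(x-y)^2))$, so $\|q\|\to0$. The diagonal part is therefore $O_P(n^{-4/3})$. The off-diagonal part is centred, with variance at most $2n^{-2}\mathbb Eq(X_1)^2=o(n^{-7/3})$. So the middle term is $o_P(n^{-7/6})$.

The first term, multiplied by $m\sqrt n\asymp n^{7/6}$, converges to a centred normal law with variance $\operatorname{Var}\int_{X_1}^\infty xf'(x)\,d\mu(x)$. This variance is positive, because $ff'$ cannot vanish identically for a continuously differentiable density on $[0,\infty)$. The claim follows. ∎
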